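# How wrong can the Cox standard error be under affine follow-up contamination? A sharp rare-event bound in the Gaussian null model

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a Cox model is fitted with a covariate that contains the realised follow-up time, the model-based variance is generally incorrect. In the known exact benchmarks it is wrong by a bounded factor. We determine the worst case as the event probability $p$ tends to zero. We assume a Gaussian baseline covariate with no effect, continuous event times, independent censoring, and a standardised least-false coefficient bounded away from zero. The largest ratio of true to model-based asymptotic variance is then asymptotic to $c_*/\{p\log(1/p)\}$, where $c_*=(3-\sqrt5)e^{-(\sqrt5-1)/2}\approx0.4118$. Administrative censoring attains this asymptotic value, even though the correlation between the fitted and baseline covariates tends to one. With exponential lifetimes and administrative censoring, the largest ratio has order $\{\log(1/p)/p\}^{1/2}$. Over the full class, the smallest ratio has order $1/\log(1/p)$. Without the restriction on the coefficient, the ratio can be arbitrarily large or small at every $p\in(0,1)$.

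## 1 Introduction

Age at exit and mean age during observation both add a multiple of the follow-up time to a baseline measurement. A Cox fit using such a variable converges to a non-zero coefficient even when the measurement has no effect. Its default standard error is also unreliable, because the curvature $J$ of the criterion need not equal the variance $K$ of the score's influence function. The true asymptotic variance is $K/J$ times the reported one.

One might expect this second problem to be mild when events are rare. Each event is then a small part of its risk set, and under administrative censoring almost everyone has the same follow-up time. We show that the expectation is false, and we find exactly how badly it can fail.

### Motivation and related work

Wolfe and Strawderman (1996) described the error of treating follow-up summaries as baseline covariates. Least-false Cox parameters go back to Struthers and Kalbfleisch (1986), the influence function to Reid and Crépeau (1985), and the sandwich variance to Lin and Wei (1989). Hjort (1992) and Sasieni (1993) develop the theory outside the model further. These works identify $K$ and $J$ for a given law. Our question concerns their ratio over a class of laws.

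The closest work is Akhmedov (2026), whose model and residual-life representation we use. Let $z$ be the magnitude of the least-false coefficient, multiplied by the standard deviation of the Gaussian baseline covariate. For exponential event and censoring times, Theorems 6.4 and 6.7 of that paper give

$$\frac KJ=\frac{1-p+p\,\mathcal K(z)}{1+z^2},\qquad \mathcal K(z)=\frac{e^{z^2}(4z^6+4z^4+6z^2+2)}{(1+z^2)^3}-1,\qquad 0<z<1.$$

This ratio is bounded away from zero and infinity. Without censoring it tends to $e-1/2$ under strong contamination, which corresponds to 81.2% coverage for a nominal 95% interval. As $p\to0$ it tends to $1/(1+z^2)$, so the default interval is conservative. Akhmedov also reports an example in which administrative censoring reverses the sign of $K-J$. We know of no earlier extremal result for the size of the ratio in this model.

Our proofs borrow three classical devices: the "be the leader" induction of online learning (Kalai and Vempala 2005), a Hardy-type operator bound (see Klaassen and Wellner 2021), and the exponential-moment argument of Bennett (1962). We prove the versions we need and claim no novelty for these tools.

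### The gap

The exponential benchmarks leave three questions open.

1. How large can $K/J$ be when the event and censoring laws vary at a given event probability?
2. Can it diverge in an ordinary parametric family?
3. How conservative can the default variance be?

### Contributions

All results concern the Gaussian null model of Section 2. The first three are asymptotic as $p\to0$ and assume $z\ge z_0$, for an arbitrary fixed $z_0>0$.

**The exact worst case.** The supremum of $K/J$ is asymptotic to $c_*/\{p\log(1/p)\}$ (Theorem 4.1). We give an explicit construction and a matching upper bound. Among designs with bounded follow-up and positive mass at its endpoint, the worst limiting coverage of the nominal 95% interval is asymptotic to $2.437\ldots\times\sqrt{p\log(1/p)}$.

**A standard family.** For exponential lifetimes with administrative censoring, the supremum has exact order $\sqrt{\log(1/p)/p}$ (Theorem 5.1).

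**The opposite direction.** The infimum of $K/J$ has exact order $1/\log(1/p)$ (Theorem 6.1). Here we bound the leading constant but do not identify it.

**Necessity of a restriction on the coefficient.** If $z$ may approach zero, the event probability places no bound on $K/J$ in either direction (Proposition 6.2).

### Organisation

Section 2 sets up the model, and Section 3 expresses $J$ and $K$ through tilted residual lifetimes. Section 4 proves the main theorem. Sections 5 and 6 treat exponential lifetimes and conservative errors. Section 7 discusses interpretation and limitations.

## 2 The model

Fix $\gamma>0$ and $\sigma_A>0$. Let $A\sim N(0,\sigma_A^2)$, the event time $T$ and the censoring time $C$ be mutually independent, with $T$ continuous. We call the pair of laws of $T$ and $C$ a *design*. The analyst observes independent copies of

$$U=T\wedge C,\qquad \Delta=\mathbf 1\{T\le C\},\qquad W=A+\gamma U,$$

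and fits a Cox model with covariate $W$. The measure $F_1(\mathrm dt)=\mathbb P(U\in\mathrm dt,\Delta=1)$ is atomless, and we assume that its mass $p$ is positive. Define

$$s^{(k)}(t)=\mathbb E[\mathbf 1\{U\ge t\}W^ke^{\theta W}],\qquad \mu=s^{(1)}/s^{(0)},\qquad \Psi(\theta)=\mathbb E[\Delta\{W-\mu(U)\}].$$

Let $m_\theta(t)$ be the mean of $U-t$ on $\{U\ge t\}$ under the weights $e^{\theta\gamma U}$. Independence gives the representation of Akhmedov (2026, Corollary 3.5),

$$\Psi(\theta)=-p\sigma_A^2\theta-\gamma\,\mathbb E\{\Delta m_\theta(U)\}.$$

For $\theta<0$ the last expectation is finite by Lemma 3.1 below. It is also positive, continuous and non-decreasing in $\theta$. Hence $\Psi$ has a unique negative root $\theta^\dagger$. With all functions evaluated at this root, set

$$\varphi=\Delta\{W-\mu(U)\}-e^{\theta^\dagger W}\int_{[0,U]}\frac{W-\mu(t)}{s^{(0)}(t)}F_1(\mathrm dt),$$

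$$K=\mathbb E\varphi^2,\qquad J=\int\Big(\frac{s^{(2)}}{s^{(0)}}-\mu^2\Big)\mathrm dF_1,\qquad z=\sigma_A|\theta^\dagger|.$$

Write $\mathcal D(p,z_0)$ for the designs with event probability $p$ and $z\ge z_0$. Call a design *closed* if $U\le c$ and $\mathbb P(U=c)>0$ for some finite $c$. All our constructions are closed. For these designs the standard interpretation of $K/J$ needs no tail assumptions.

**Lemma 2.1 (Limiting coverage).** In a closed design, the Cox estimator satisfies $\sqrt n(\hat\theta-\theta^\dagger)\Rightarrow N(0,K/J^2)$. The model-based 95% Wald interval covers $\theta^\dagger$ with probability tending to $2\Phi(1.96\sqrt{J/K})-1$.

*Proof.* The function $s^{(0)}$ is bounded away from zero on $[0,c]$. At $\theta^\dagger$ the empirical versions of $s^{(0)}$ and $s^{(1)}$ have uniform error $O_p(n^{-1/2})$, because they are indexed by VC classes with square-integrable envelopes. Linearising their ratio expresses the empirical score, up to $O_p(n^{-1})$, as a $V$-statistic with kernel

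$$\Delta_i\Big[W_i-\mu(U_i)-\mathbf 1\{U_j\ge U_i\}e^{\theta^\dagger W_j}\frac{W_j-\mu(U_i)}{s^{(0)}(U_i)}\Big].$$

This kernel is square-integrable and its two first-order projections sum to $\varphi$. The empirical score is monotone. Its derivative converges uniformly near $\theta^\dagger$ to a continuous function whose value there is $-J<0$. A Taylor expansion gives both claims. ∎

## 3 Residual-life form of the bread and the meat

### Rescaling

Write $\theta=\theta^\dagger$ and

$$x=z^2,\qquad \xi=\theta A\sim N(0,x),\qquad V=|\theta|\gamma U,$$

so that $\theta W=\xi-V$. From now on time is measured on the scale of $V$, and $F_1$ is the event subdistribution on that scale. We write $\langle f\rangle=p^{-1}\int f\,\mathrm dF_1$ for an average over event times and $\|\cdot\|$ for the $L^2(\mathbb P)$ norm.

Let $G(t)=\mathbb E[e^{-V};V\ge t]$, and let $\mathbb P_t$ have density $e^{-V}\mathbf 1\{V\ge t\}/G(t)$ with respect to $\mathbb P$. Under $\mathbb P_t$ put $X=V-t$, and define

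$$r(t)=\mathbb E_tX,\qquad v(t)=\operatorname{Var}_tX,\qquad \chi(t)=\mathbb E_te^{-X}.$$

The tilted risk-set mean of $\theta W$ is $x-t-r(t)$ and its variance is $x+v(t)$. The score equation and the bread therefore become

$$x=\langle r\rangle,\qquad \theta^2J=p\,(x+\langle v\rangle).\tag{1}$$

Examples can be specified directly on this scale. Given any design for $V$, compute $x=\langle r\rangle$ and multiply its times by $\sigma_A/(\gamma\sqrt x)$. The resulting design has root $-\sqrt x/\sigma_A$ and rescaled follow-up time $V$.

For $w\ge0$ define the random variables

$$\mathcal Hw=e^{-V}\int_{[0,V]}\frac{w(t)}{G(t)}F_1(\mathrm dt),\qquad D=e^{-V}\int_{[0,V]}\frac{V-t}{G(t)}F_1(\mathrm dt).$$

Put $P=\mathcal H1$ and $Q=\mathcal Hr-D$. Fubini's theorem gives $\mathbb EP=p$, and substitution gives

$$\theta\varphi=\varphi_1-\varphi_2,\qquad \varphi_1=\Delta\{\xi-x+r(V)\},\qquad \varphi_2=e^{\xi-x/2}\{(\xi-x)P+Q\}.\tag{2}$$

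We have $\mathbb Ee^{2\xi-x}=e^x$, and $\xi-x$ is $N(x,x)$ under the tilt $e^{2\xi}$. Consequently

$$\|\varphi_1\|^2=p\{x+\langle(r-x)^2\rangle\},\qquad \|\varphi_2\|^2=e^x\big\{x\|P\|^2+\|\mathcal H(x+r)-D\|^2\big\}.\tag{3}$$

### Tail bounds

For $\alpha>0$, let $R_\alpha(t)$ be the mean of $V-t$ on $\{V\ge t\}$ under the weights $e^{-\alpha V}$. It is non-increasing in $\alpha$, and $R_1=r$. Set

$$\psi(u)=1+(u-1)e^u.$$

This function is non-negative on $\mathbb R$. On $[0,\infty)$ it is convex, increasing and at least $u^2/2$. Define $L=L(p)\ge1$ by $\psi(L)=1/p$. Then

$$(L-1)e^L=\frac{1-p}{p},\qquad L\sim\log\frac1p,\qquad e^L\sim\frac1{p\log(1/p)}\quad(p\to0).\tag{4}$$

**Lemma 3.1 (Residual-life moment bound).** For every non-negative random variable $V$ and every $\alpha>0$, we have $\mathbb E\psi(\alpha R_\alpha(V))\le1$.

*Proof.* By scaling, take $\alpha=1$. Suppose first that $V$ has support $t_1<\dots<t_n$. Put $f_k(c)=\mathbb E[\psi(c-V);V\ge t_k]$ and $f_{n+1}=0$. Since $\psi'(u)=ue^u$, the function $f_k$ is minimised at $c=t_k+r(t_k)$. Hence

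$$\min f_k\ge\mathbb P(V=t_k)\,\psi(r(t_k))+\min f_{k+1}.$$

Summing gives $\mathbb E\psi(r(V))\le\min f_1\le f_1(-\infty)=1$.

In general, apply this to $V_n=\min(n,2^{-n}\lfloor2^nV\rfloor)$. The rounded risk set of a subject with $V=t$ decreases to $\{V\ge t\}$. By bounded convergence its tilted mean residual life tends to $r(t)$ whenever $G(t)>0$, which holds almost surely. Fatou's lemma completes the proof. ∎

**Lemma 3.2 (Bounds at event times).** Let $\alpha>0$ and $0<\epsilon<1$.

1. $\langle e^{\alpha R_\alpha-L}\rangle\le2$.
2. If $\langle\mathbf 1_{\mathcal S}\rangle=m>0$, then $\langle\alpha R_\alpha\mathbf 1_{\mathcal S}\rangle\le m(L-\log m)$. In particular $x\le L$.
3. $\log\mathbb E_te^{\epsilon X}\le\epsilon R_{1-\epsilon}(t)$.
4. $\langle\mathbb E_t(\Delta e^{X/2})\rangle\le2e$.

*Proof.* Lemma 3.1 gives $\langle\psi(\alpha R_\alpha)\rangle\le\psi(L)$. Since $e^{-u}\psi(u)$ increases on $[0,\infty)$, we have $\psi(u)\ge e^{u-L}\psi(L)$ for $u\ge L$. This proves part 1, and it proves part 2 after Jensen's inequality on $\mathcal S$. Part 3 follows from $\log\mathbb E_te^{\epsilon X}=\int_{1-\epsilon}^1R_\alpha(t)\,\mathrm d\alpha$.

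For part 4, note that $\mathbb E_t(\Delta e^{X/2})\le\mathbb E_t(e^{X/2}\mid\Delta=1)$. Apply parts 3 and 1, with $\epsilon=\alpha=1/2$, to the uncensored law of $V$ given $\Delta=1$, for which $L=1$. ∎

In the rest of the paper, except in Proposition 6.2, limits are taken as $p\to0$ and implied constants may depend on $z_0$. Put

$$\epsilon=L^{-1/2},\qquad B=(1+3\epsilon)L,\qquad \mathcal N=\{t:R_{1-\epsilon}(t)\le B\}.$$

For small $p$ we have $(1-\epsilon)B\ge L+\sqrt L$. Lemma 3.2 then gives

$$\langle\mathbf 1_{\mathcal N^c}\rangle\le2e^{-\sqrt L},\qquad\text{and on }\mathcal N:\quad r\le B,\quad \mathbb E_te^{\epsilon(X-B)}\le1.\tag{5}$$

Parts 3 and 1 also give $\mathbb E_tX^2=O(1+R_{1/2}^2)$ and $\langle R_{1/2}^4\rangle=O(L^4)$. By Cauchy–Schwarz,

$$\langle r^2\rangle=O(L^2),\qquad \big\langle(L^2+\mathbb E_tX^2)\mathbf 1_{\mathcal N^c}\big\rangle=o(1).\tag{6}$$

### Reduction of the variance ratio

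**Lemma 3.3 (Pair formula and Hardy bound).** For $w\ge0$,

$$\|\mathcal Hw\|^2=2p\,\big\langle w(t)\,\mathbb E_t\{\Delta w(V)\chi(V)\}\big\rangle\le4p\langle w^2\rangle.\tag{7}$$

Moreover $\|D\|^2\le8ep$.

*Proof.* Expand the square. Since $F_1$ is atomless and $\mathbb E[e^{-2V};V\ge s]=e^{-s}G(s)\chi(s)$,

$$\|\mathcal Hw\|^2=2\iint_{t<s}w(t)w(s)\frac{e^{-s}\chi(s)}{G(t)}F_1(\mathrm ds)F_1(\mathrm dt).$$

This is the equality in (7), and it is finite for bounded $w$. As $\chi\le1$, it is at most

$$2\,\mathbb E\{\Delta w(V)\mathcal Hw\}\le2(p\langle w^2\rangle)^{1/2}\|\mathcal Hw\|.$$

The inequality in (7) follows for bounded $w$, and monotone convergence extends it to all $w\ge0$.

The same expansion applies to $D$, with $w(t)w(s)\chi(s)$ replaced by $\mathbb E_s\{(X+s-t)Xe^{-X}\}\le1+s-t$. Thus $\|D\|^2\le2p\langle\mathbb E_t\{\Delta(1+X)\}\rangle\le8ep$, by $1+X\le2e^{X/2}$ and Lemma 3.2(4). ∎

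Define

$$Y=\frac{\|\mathcal H(x+r)\|^2}{pL},\qquad b=\frac{\langle v\rangle}{L}.$$

**Proposition 3.4 (Reduction).** Uniformly on $\mathcal D(p,z_0)$, we have $K/J=O(L^2e^x)$. Along any sequence with $p\to0$ and $\liminf x/L>0$,

$$\frac KJ=e^x\,\frac{\{1+o(1)\}Y+o(1)}{x/L+b}.\tag{8}$$

*Proof.* Equations (3), (6) and Lemma 3.3 give $\theta^2K=O(pL^2e^x)$, while $\theta^2J\ge pz_0^2$. This proves the first claim.

For the second, $0\le xP\le\mathcal H(x+r)$ gives $x\|P\|^2\le pLY/x$. Also $\|D\|^2=o(pL)$ and $\|\varphi_1\|^2=O(pL^2)=o(pLe^x)$. The triangle inequality in (2) and (3) yields

$$\{\theta^2K/(pLe^x)\}^{1/2}=\{1+o(1)\}\sqrt Y+o(1).$$

Square this and divide by the expression for $\theta^2J$ in (1). ∎

## 4 The largest understatement of variance

**Theorem 4.1 (Sharp rare-event bound).** For every fixed $z_0>0$,

$$\lim_{p\to0}\ p\log(1/p)\sup_{\mathcal D(p,z_0)}\frac KJ\;=\;c_*:=\max_{u>0}\frac{2ue^{-u}}{1+u}\;=\;(3-\sqrt5)\,e^{-(\sqrt5-1)/2}.$$

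The limit is unchanged if $C$ is required to be constant.

The maximiser solves $u(1+u)=1$, so it is $b_*=(\sqrt5-1)/2$. By (4), it suffices to show that $e^{-L}\sup K/J\to c_*$. We give the construction first and then the upper bound.

### The extremal design

**Proposition 4.2 (Attainment).** There are designs with constant $C$ for which $x=L+O(1)$ and $K/J\ge\{c_*-o(1)\}e^L$.

*Proof.* Put $t_1=2L+\log L$ and define $d$ by $pe^d/(1-p)=b_*/L$. By (4), $d=L+\log b_*+o(1)$. Build the design from three parts.

- An *early block* of events has mass $p/L$ and is uniform on $[0,1/L]$.
- A *main block* of events has density $pe^{-s}$ at time $t_1-s$, for $0\le s\le\log L$. Its mass is $p(1-1/L)$.
- All other subjects are censored at $t_1+d$, and their event times have any continuous law beyond that point.

*The main block.* At time $t=t_1-s$, the tilt makes the remaining event density constant. The tilted probability of being an event is $\omega=b_*s/(L+b_*s)$. Thus $X$ is uniform on $[0,s]$ with probability $\omega$ and equals $d+s$ otherwise. Uniformly in $s\le\log L$,

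$$r=d+s-\omega(d+s/2)=d+(1-b_*)s+o(1),$$

$$v=\omega(1-\omega)(d+s/2)^2+\omega s^2/12=\{1+o(1)\}\,b_*Ls.$$

*The early block.* Index its times by the fraction $u\in(0,1)$ of the block still at risk. All later subjects together contribute at most $e^{-2L}=\eta p/L$ to $G$, where $\eta=O(L^2e^{-L})$. Their tilted probability is therefore at most $\min(1,e\eta/u)$, whose integral over $u$ is $O(L^3e^{-L})$. Since $V\le4L$, the averages of $r$ and $v$ over this block are $o(1)$.

Combining the two blocks,

$$x=(1-1/L)d+1-b_*+o(1)=L+\log b_*-b_*+o(1),\qquad b=b_*+o(1).$$

On the early block $G\le(p/L)(u+\eta)$, so

$$P\ge e^{-1/L}\int_u^1\frac{\mathrm du'}{u'+\eta}\longrightarrow\log(1/u).$$

Fatou's lemma and $\int_0^1\log^2u\,\mathrm du=2$ give $\|P\|^2\ge\{2-o(1)\}p/L$. Hence $Y\ge x^2\|P\|^2/(pL)\ge2-o(1)$. By (8),

$$e^{-L}K/J\ge\frac{2b_*e^{-b_*}}{1+b_*}-o(1).\qquad∎$$

### No design does better

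In the construction, the meat comes from the few events at which $r$ is far below $L$. The next lemma shows that this is necessary. Define

$$\mathcal E=\{t:r(t)<(1-\sqrt\epsilon)L\},\qquad a=\langle(L-r)\mathbf 1_{\mathcal E}\rangle.$$

**Lemma 4.3 (Bound on the meat).** Uniformly over designs, $Y\le2a+o(1)(1+a+b)$.

*Proof.* Put $\bar r=r/L$ and $w=(1+\bar r)\mathbf 1_{\mathcal N}$, so that $w\le3$ for small $p$. From $x\le L$, (6) and the Hardy bound,

$$\|\mathcal H(x+r)\|\le L\|\mathcal Hw\|+o(\sqrt p).\tag{9}$$

*Step 1: a pointwise bound.* Convexity gives $e^{-X}\le1-(X\wedge B)/B+e^{-B}$. On $\mathcal N$, (5) gives $\mathbb E_t(X-B)_+\le1/\epsilon=\epsilon L$. Hence $\chi\le1-\bar r+O(\epsilon)$ on $\mathcal N$, and everywhere

$$w\chi\le(1-\bar r^2)_++O(\epsilon).\tag{10}$$

*Step 2: distant pairs.* Lemma 3.2(4) gives $\langle\mathbb P_t(\Delta=1,X>\epsilon L)\rangle=O(e^{-\sqrt L/2})$. The pair formula therefore becomes

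$$\|\mathcal Hw\|^2=2p\langle wI\rangle+o(p/L),\qquad I(t)=\mathbb E_t[\Delta w(V)\chi(V);X\le\epsilon L].\tag{11}$$

*Step 3: nearby pairs.* By Fubini's theorem, $r(t)G(t)=\int_t^\infty G(u)\,\mathrm du$. Since $G$ is non-increasing, $r(t)G(t)\le(s-t)G(t)+r(s)G(s)$ for $s\ge t$. With $c=(\bar r(t)-\epsilon)_+$, it follows that

$$\bar r(s)\ge c\,\frac{G(t)}{G(s)}\qquad(t\le s\le t+\epsilon L).\tag{12}$$

Now $G(s)/G(t)=\mathbb P_t(V\ge s)$, and events almost surely avoid the atoms of $V$. By the probability integral transform, the subprobability law of $G(V)/G(t)$ on $\{\Delta=1\}$ under $\mathbb P_t$ is at most Lebesgue measure on $(0,1)$. Equations (10) and (12) give

$$I(t)\le\int_0^1(1-c^2/u^2)_+\,\mathrm du+O(\epsilon)=(1-c)_+^2+O(\epsilon).$$

For $t\in\mathcal E$ we have $1-\bar r>\sqrt\epsilon$, and so

$$wI\le(1+\bar r)(1-\bar r)^2+O(\epsilon)\le\{1+O(\sqrt\epsilon)\}(1-\bar r).$$

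For $t\notin\mathcal E$, (12) gives $\bar r(s)\ge1-2\sqrt\epsilon$ on $[t,t+\epsilon L]$, so $w\chi=O(\sqrt\epsilon)$ there. Chebyshev's inequality gives $\mathbb P_t(X\le\epsilon L)\le4v(t)/L^2$ for small $p$. Hence $wI=O(\sqrt\epsilon\,v/L^2)$.

Averaging the two cases,

$$L\langle wI\rangle\le a+O(\sqrt\epsilon)(a+b).$$

Substitution in (11) and (9) proves the lemma. ∎

A large meat thus requires a large $a$, and a small bread requires a small $b$. Both lower the exponent $x$.

**Lemma 4.4 (Bound on the exponent).** Always $x-L\le2-a$. Along any sequence with $p\to0$ and with $a,b$ bounded, and for each fixed $\delta\ge0$,

$$x-L\le-a-\delta+(e^\delta-1)b+o(1).\tag{13}$$

*Proof.* By (1),

$$x-L=-a+\langle(r-L)\mathbf 1_{\mathcal E^c}\rangle.$$

The first claim follows from $r-L\le e^{r-L}$ and Lemma 3.2(1).

For the second, let $\mathcal S=\mathcal N\setminus\mathcal E$. By (6), replacing $\mathcal E^c$ by $\mathcal S$ in the display costs $o(1)$. Since $\langle\mathbf 1_{\mathcal E}\rangle\le a/(L\sqrt\epsilon)$, we have $m=\langle\mathbf 1_{\mathcal S}\rangle\to1$. With $h=\delta/L$, Lemma 3.2(2) gives

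$$\langle R_{1+h}\mathbf 1_{\mathcal S}\rangle\le\frac{m(L-\log m)}{1+h}=mL-\delta+o(1).$$

Fix $t\in\mathcal S$. Under $\mathbb P_t$ the variable $Z=r(t)-X$ has mean zero and variance $v(t)$, and $Z\le B$. We have $\mathbb E_te^{hZ}\ge1$, and $(e^{hy}-1)/y$ is non-decreasing in $y$. Therefore

$$r-R_{1+h}=\frac{\mathbb E_t\{Z(e^{hZ}-1)\}}{\mathbb E_te^{hZ}}\le v\,\frac{e^{hB}-1}{B}=\{e^\delta-1+o(1)\}\frac vL.$$

Average over $\mathcal S$ and add the preceding bound. ∎

*Proof of Theorem 4.1.* The designs of Proposition 4.2 lie in $\mathcal D(p,z_0)$ for small $p$, which gives the lower bound.

For the upper bound, take any sequence of designs in $\mathcal D(p,z_0)$ with $p\to0$. We may pass to subsequences. If $x\le L/2$, then $K/J=o(e^L)$ by Proposition 3.4. Otherwise (8), Lemma 4.3 and $x-L\le2-a$ give

$$e^{-L}\frac KJ\le\frac{2a\,e^{x-L}}{x/L+b}+o(1).$$

Since $a\le2+L-x$, the right side tends to zero if $b\to\infty$ or $L-x\to\infty$. We may therefore assume that $a$, $b$ and $L-x$ have finite limits $a_0$, $b_0$ and $y_0$. Then $x/L\to1$. Letting $\delta$ be large in (13) shows that $b_0>0$.

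Put $u=\min(b_0,1)$ and take $\delta=-\log u$ in (13). This gives $e^{-y_0}\le e^{-a_0}ue^{1-u}$. Consequently

$$\limsup e^{-L}\frac KJ\le a_0e^{1-a_0}\cdot\frac{2ue^{-u}}{1+u}\le c_*.\qquad∎$$

### Limiting undercoverage

**Corollary 4.5 (Worst coverage).** Over closed designs in $\mathcal D(p,z_0)$, the infimum of the limiting coverage of the model-based 95% interval is asymptotic to

$$1.96\sqrt{\frac{2}{\pi c_*}}\ \sqrt{p\log(1/p)}\qquad(p\to0).$$

*Proof.* The extremal designs are closed. Combine Theorem 4.1 and Lemma 2.1 with $2\Phi(u)-1\sim u\sqrt{2/\pi}$ as $u\downarrow0$. ∎

## 5 Exponential lifetimes with administrative censoring

Divergence does not require the two-block construction. It occurs in the administrative-censoring family of Akhmedov (2026, Section 4.3).

**Theorem 5.1 (Exact order for exponential lifetimes).** Fix $z_0>0$. Over designs in $\mathcal D(p,z_0)$ with exponential $T$ and constant $C$,

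$$\sup\frac KJ\asymp\sqrt{\frac{\log(1/p)}{p}}\qquad(p\to0).$$

*Proof.* On the scale of $V$, let the censoring time be $m$ and the event rate $k$. Then $km=\kappa:=-\log(1-p)$, and every $m>0$ is possible. Among events, $u=m-t$ has density $\{1+O(p)\}/m$ on $[0,m]$. Direct integration gives

$$r=\frac1{1+k}+\frac{u-1}{1+ke^{(1+k)u}},\qquad \mathbb P_t(\Delta=1)\le ke^{(1+k)u}.\tag{14}$$

The first identity is equation (11) of Akhmedov (2026), rescaled. Note that $e^{ku}=1+O(p)$.

Let $m_0$ be the larger root of $e^{m_0}=m_0/\kappa$. Then $m_0\sim L$ and $e^{m_0}\sim\log(1/p)/p$. We must show that the supremum has order $e^{m_0/2}$.

*Lower bound.* Take $m=m_0$, so that $k=e^{-m}$. By (14) and $r\le u$, we have $x=m/2+O(1)$. Censored subjects all have $X=u$, so $v\le m^2\,\mathbb P_t(\Delta=1)$ and $b=O(1)$.

Also $G\le G(0)\le2k$, and the event density is at least $k/2$ for small $p$. Thus $P\ge e^{-2}/4$ on $\{1\le V\le2\}$, an event of probability at least $k/2\asymp p/L$. It follows that $Y\ge x^2\|P\|^2/(pL)$ is bounded away from zero. Equation (8) gives the lower bound.

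*Upper bound.* If $m\le m_0$, then $r\le u$ gives $x\le m/2+o(1)$. If $m>m_0$, put $l=\log(1/k)=m_0+\log(m/m_0)$. By (14),

$$x\le1+\frac{1+O(p)}m\int_0^\infty u\min(1,e^{l-u})\,\mathrm du=\frac{m_0^2}{2m}+O(1).$$

In both cases

$$x\le\frac{m_0-j}{2}+O(1),\qquad j=m_0(1-m_0/m)_+.$$

If $x\le m_0/4$, Proposition 3.4 gives $K/J=o(e^{m_0/2})$. Otherwise the preceding bounds force $m_0/3\le m\le3m_0$. Then $k\asymp e^{-m_0}$ and $(m-m_0)_+\le3j$, so (14) gives $\langle\mathbb P_t(\Delta=1)\rangle=O((1+j)/L)$. Since $x+r\le2m$, the pair formula gives $Y=O(1+j)$. By (8),

$$K/J=O\big((1+j)e^{(m_0-j)/2}\big)=O(e^{m_0/2}).\qquad∎$$

**Remark 5.2 (The contamination ratio vanishes).** In both lower-bound constructions, $V=O(L)$, $V$ is constant outside an event of probability $p$, and $x\asymp L$. The contamination ratio $\rho=\gamma\,\mathrm{SD}(U)/\sigma_A$ therefore satisfies

$$\rho^2=\operatorname{Var}(V)/x=O\{p\log(1/p)\}.$$

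Hence $\operatorname{corr}(W,A)=(1+\rho^2)^{-1/2}\to1$ while the limiting coverage tends to zero.

## 6 Overstatement of variance and small coefficients

### The most conservative designs

**Theorem 6.1 (Exact order of the infimum).** For every fixed $z_0>0$, as $p\to0$,

$$\frac{1+o(1)}{1+8z_0^{-2}+6z_0^{-4}}\ \le\ \log(1/p)\inf_{\mathcal D(p,z_0)}\frac KJ\ \le\ 1+o(1).$$

*Proof. Step 1: the meat.* Condition on $V$ and on $\Delta=1$, and regard $\theta\varphi$ in (2) as a function $f(\xi)$. Its mean derivatives $e_k=\mathbb Ef^{(k)}(\xi)$ are

$$e_1=1-P-Q,\qquad e_2=-(2P+Q),\qquad e_3=-(3P+Q),$$

so $e_1-2e_2+e_3=1$. Bessel's inequality for Hermite polynomials, followed by Cauchy–Schwarz, gives

$$\mathbb Ef^2\ge\sum_{k=1}^3\frac{x^ke_k^2}{k!}\ge\Big(\frac1x+\frac8{x^2}+\frac6{x^3}\Big)^{-1}.$$

Thus $\theta^2K\ge px/(1+8z_0^{-2}+6z_0^{-4})$.

*Step 2: the bread.* Put $B'=B+L^{3/4}$. The function $y^2e^{-\epsilon y}$ decreases for $y\ge B'$. On $\mathcal N$, (5) therefore gives

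$$\mathbb E_tX^2\le B'r+\mathbb E_t[X^2;X>B']\le B'r+B'^2e^{-L^{1/4}}.$$

With (6), this yields $\langle v\rangle\le B'x+o(1)$. Hence $\theta^2J\le\{1+o(1)\}pxL$, which proves the left inequality.

*Step 3: a construction.* Put $x_1=2z_0^2$ and $M=L-3\log L$. Place the event mass $p$ uniformly on $[0,p]$. Censor a mass $m=Me^{-M}/x_1\asymp pL^5$ at time $p$ and everyone else at time $M$. This uses an independent two-point censoring time, with $T>M$ whenever $T>p$.

Uniformly on $[0,p]$, we have $G\sim m$ and $\mathbb P_t(V=M)\sim x_1/M$. Therefore $r\to x_1$ and $v\sim x_1L$. The design lies in $\mathcal D(p,z_0)$ for small $p$, and $\theta^2J\sim px_1L$.

Next, $P=O(p/m)=O(L^{-5})$ and $\mathbb EP=p$, so $\|P\|^2=O(pL^{-5})$. Since $|Q|\le MP$, equation (3) gives $\|\varphi_2\|^2=o(p)$ and $\|\varphi_1\|^2\sim px_1$. Thus $K/J\sim1/L$. ∎

### Why the coefficient must be restricted

**Proposition 6.2 (No bound from the event probability alone).** For every $p\in(0,1)$, over closed designs with event probability $p$, we have $\sup K/J=\infty$ and $\inf K/J=0$.

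*Proof.* Fix $p$ and let $M\to\infty$.

For the supremum, put $\eta=e^{-2M}$. Place event mass $\eta$ uniformly on $[0,1]$ and event mass $p-\eta$ uniformly on $[M,M+\eta]$. Censor everyone else at $M+\eta$. On $[0,1]$ we have $G\asymp e^{-M}$, so $r=M+O(1)$, $v=o(1)$ and $Q=o(1)$ there. On the later block $r\le\eta$ and $v\le\eta^2$. Hence $x$ and $\theta^2J$ are $O(\eta M)$. For an early event, (2) gives

$$\mathbb E(\theta\varphi\mid V,\Delta)=r-x-Q=M+O(1).$$

Thus $\theta^2K\ge\{1-o(1)\}\eta M^2$ and $K/J\to\infty$.

For the infimum, place the event mass uniformly on $[0,e^{-M}]$. Censor half of the remaining subjects at $e^{-M}$ and half at $M$. At event times $G\asymp1$, $r\asymp Me^{-M}$ and $v\asymp M^2e^{-M}$. For all subjects $P=O(1)$ and $Q=O(Me^{-M})$. Equations (1) and (3) give $\theta^2K=O(Me^{-M})$ and $\theta^2J\asymp M^2e^{-M}$, so $K/J\to0$. ∎

## 7 Discussion

### What produces the worst case

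The risk-set part of the influence function carries the factor $e^{z^2}$ in its variance. With exponential event and censoring times, $z<1$ and this factor is bounded. With rare events and a common closing time, $z^2$ can be of order $\log(1/p)$.

The constant $c_*$ comes from two further trade-offs. Moving a fraction $a/L$ of the events into an isolated early block raises $Y$ to $2a$, but multiplies $e^x$ by $e^{-a}$. The best choice is $a=1$. Lowering $b$ reduces the normalised bread $1+b$, but multiplies $e^x$ by $be^{1-b}$. The best choice is the reciprocal of the golden ratio. Lemmas 4.3 and 4.4 show that no design improves on these trade-offs.

### Scope and limitations

The sample size tends to infinity before $p$ tends to zero. The meat involves lognormal weights with growing variance, so very large samples may be needed before the limiting coverage is approached. Our error terms also decay only as powers of $1/\log(1/p)$. The constant $c_*$ is therefore not a numerical approximation for a particular study.

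We assume a scalar Gaussian baseline covariate with no effect, and we exclude tied events. The bounds valid for all designs use only the independence of $A$ from $(U,\Delta)$ and the absence of atoms in $F_1$. They therefore also apply at an analysis horizon $\tau$, with $\Delta$ replaced by $\Delta\mathbf 1\{U\le\tau\}$. We have not determined the exact supremum at fixed $p$, or the leading constants in Theorems 5.1 and 6.1.

### Conclusion

The bounded variance errors of the exponential benchmarks do not extend to other designs. In the Gaussian null model with $z\ge z_0$, the default variance can be too small by a factor asymptotic to $c_*/\{p\log(1/p)\}$ and too large by a factor of order $\log(1/p)$. Neither rate can be improved. The largest understatement occurs while the fitted covariate is almost perfectly correlated with the baseline one, so a small contamination ratio does not justify the default standard error.
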